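# Control Width and the Cost of Approximately Evaluating Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much work remains in the approximate evaluation of an influence diagram once Bayesian network inference is free. For no-forgetting diagrams with additive utilities we define a graph parameter $w$, the *control width*. Suppose that variables have at most $M$ values and that value functions lie in $[0,1]$. On any fixed graph, a randomized algorithm finds the optimal expected value within additive error $\varepsilon$ using $M^{(s+1)w}\varepsilon^{-2}$ steps and inference queries, up to polylogarithmic factors. The *probing depth* $s$ is zero for fully observed diagrams and is always less than the number of observation stages. Conversely, under the randomized exponential time hypothesis, every graph with $w\ge5$ requires time $M^{\Omega(w/\log w)}$, even with free inference, when the local distributions are given by circuits. Under that hypothesis, approximate evaluation on a class of bounded probing depth therefore reduces to inference, in the fixed-parameter sense, exactly when the control width is bounded. The same equivalence holds for explicit tables of bounded arity.

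**Keywords:** influence diagrams, Bayesian networks, Monte Carlo methods, treewidth, computational complexity.

## 1 Introduction

An influence diagram (Howard and Matheson 1984) adds decisions and utilities to a Bayesian network. Since inference in Bayesian networks is so well developed, it is natural to reduce evaluation to inference. Cooper (1988) and Shachter and Peot (1992) gave such reductions. Zhang (1996) gave one that confines inference to small subnetworks, called tails, and pointed out that approximate inference algorithms can be used there.

This leaves open how far such a reduction can go. In a Bayesian network, forward sampling approximates expected values whatever the graph (Henrion 1988). In an influence diagram, Zhang's method builds a table over all relevant parents of each decision, and faster inference does not make that table smaller. Sampled search trees avoid the table, but they are exponential in the number of decisions.

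We identify a parameter that governs the remaining cost. The *control width* $w$ combines the treewidth of decisions that can be optimized together with the size of a smallest cut through which earlier decisions reach them. Observations that no decision affects are not counted, however many are relevant. There are two main results.

- **An algorithm (Theorem 1).** On a fixed graph, additive error $\varepsilon$ costs $M^{(s+1)w}\varepsilon^{-2}$ steps and inference queries, up to polylogarithmic factors. Here $M$ bounds the number of values of a variable, and the *probing depth* $s$ counts nested stages at which beliefs must be updated on evidence that depends on decisions.
- **A lower bound for each graph (Theorem 2).** Under the randomized exponential time hypothesis, the exponent of $M$ is $\Omega(w/\log w)$ on every graph with $w\ge5$, for local distributions given by circuits. Inference is easy in the hard instances, so progress in inference cannot remove this cost.

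For classes of bounded probing depth the two results give a dichotomy (Corollary 1). This covers all classes of fully observed diagrams. It also covers all classes with boundedly many observation stages, whatever their hidden structure and number of decisions. Classes with bounded $w$ and unbounded $s$ are not classified here.

Sections 2 and 3 give definitions and quoted tools. Section 4 decomposes a diagram and defines the parameters. Sections 5 and 6 prove the two theorems. Section 7 gives examples, Section 8 discusses earlier work, and Section 9 concludes.

## 2 Influence diagrams

An influence diagram $\mathcal N$ is built on an acyclic graph with random nodes, decision nodes $d_1,\dots,d_k$ $(k\ge1)$, and childless value nodes. The graph with its node types is the *skeleton* $G$. It has $n$ nodes. We write $\pi_x$ for the parents of $x$ and put
$$Z_0=\emptyset,\qquad Z_i=\pi_{d_i}\cup\{d_i\}.$$
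All diagrams are *no-forgetting*: $Z_i\subseteq\pi_{d_{i+1}}$. The number of *stages* is the number of different sets of random nodes observed by the decisions.

Each random or decision node has at most $M\ge2$ values. A random node is computed by a *mechanism* $x=g_x(\pi_x,\xi_x)$, where the *seeds* $\xi_x$ are independent and uniform. A value node $v$ has a function $f_v(\pi_v)\in[0,1]$. These data may be given by circuits or by rational tables. A probability table yields a mechanism through its inverse distribution function. The length of the description is $|\mathcal N|$.

A policy $\Delta$ chooses each $d_i$ as a function of $\pi_{d_i}$. Its expected value $E_\Delta[\mathcal N]$ is the expectation of $\sum_v f_v$, and $E[\mathcal N]=\max_\Delta E_\Delta[\mathcal N]$.

**Convention.** A *path* is a directed path, possibly of length zero, that uses no arc into a decision node. Ancestors are defined by such paths. A node is *controlled* if it has a decision as an ancestor. By acyclicity and no-forgetting,
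$$\text{no node of }\pi_{d_i}\text{ has an ancestor among }d_i,\dots,d_k.\tag{1}$$

### 2.1 Approximate evaluation

For $0<\varepsilon\le1/2$, to *$\varepsilon$-evaluate* $\mathcal N$ is to return, with probability at least $3/4$, a number within $\varepsilon$ of $E[\mathcal N]$.

An *inference query* concerns the network of $\mathcal N$ itself. It fixes all decisions, and it may fix some random nodes by overriding their mechanisms. It gives evidence on further nodes and asks for a posterior probability or a posterior sample.

A *step* is an arithmetic operation, the drawing of a seed, an evaluation of some $g_x$ or $f_v$, or an inference query.

## 3 Technical preparations

We quote three results.

**Nemirovski's inequality** (see Dümbgen et al. 2010). For a random vector $X$, put $\|X\|=(\mathbb E\max_j|X_j|^2)^{1/2}$. If $X_1,X_2,\dots$ are finitely many independent centered vectors in $\mathbb R^D$, with $D\ge3$, then
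$$\Big\|\sum_iX_i\Big\|^2\le 2e\ln D\;\sum_i\|X_i\|^2.\tag{2}$$

**Marx's embedding theorem** (Marx 2010). Let $H^{(q)}$ arise from a graph $H$ by replacing each vertex with a clique of $q$ vertices and each edge with a complete bipartite graph. There is an absolute constant $c$ with the following property. Fix $H$ of treewidth $t\ge2$. For all sufficiently large $m$, every graph with $m$ edges and no isolated vertex is a minor of $H^{(q)}$, where $q=\lceil cm\log t/t\rceil$. The branch sets can be found in time polynomial in $m$.

**The randomized exponential time hypothesis** (rETH) says that, for some $\delta_0>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$. By Impagliazzo et al. (2001), it implies that for some $\delta>0$ no bounded-error algorithm decides 3-colorability of graphs with $m$ edges in time $O(2^{\delta m})$.

## 4 Decomposition and control width

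Sections 4.1 and 4.2 adapt Zhang's decomposition to our needs, with a separate tail for each utility term.

### 4.1 Terms and tails

The *terms* are the value nodes and the decision nodes. Each term $\tau$ has a *scope* $S_\tau$. For a value node, $S_v=\pi_v$. Scopes of decisions are defined in (3).

Let $p(\tau)$ be the largest $i$ such that $d_i$ is an ancestor of a node of $S_\tau$, and call $\tau$ a *subterm* of $d_i$. If there is no such $i$, put $p(\tau)=0$ and call $\tau$ a *root*. With $Z=Z_{p(\tau)}$, define the following sets.

- $A_0$ consists of the nodes with a path to $S_\tau$ that avoids $Z$.
- For $y\in Z$, the set $A(y)$ consists of the nodes outside $Z$ with a path to $y$ that meets $Z$ only in $y$.
- $Y_\tau$ consists of the nodes $y\in Z$ that begin a sequence $y=y_0,\dots,y_{t-1}$ in $Z$, $t\ge1$, such that consecutive members of $A(y_0),\dots,A(y_{t-1}),A_0$ intersect.
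- $W_\tau=\bigcup_{y\in Y_\tau}A(y)$ and $U_\tau=A_0\cup W_\tau$.

The *tail* of $\tau$ is $U_\tau\cup Y_\tau$. By (1) and the choice of $p(\tau)$, it contains only random nodes. The *context* $C_\tau$ consists of the nodes of $Z$ that lie in $S_\tau\cup Y_\tau$ or are parents of tail nodes. Thus $S_\tau\subseteq U_\tau\cup C_\tau$.

For $i=k,\dots,1$, define
$$S_{d_i}=\bigcup_{p(\tau)=i}C_\tau\setminus\{d_i\}.\tag{3}$$
This set lies in $\pi_{d_i}$, so $p(d_i)<i$ and the recursion is well defined. The subterm relation makes the terms a forest. A *chain* is a sequence of terms, each a subterm of the one before.

**Lemma 1** *Under any policy, the distribution of $U_\tau$ given $Z_{p(\tau)}$ depends only on $C_\tau$. It is obtained by drawing $W_\tau$ with probability proportional to*
$$\prod_{x\in W_\tau\cup Y_\tau}P(x\mid\pi_x)\tag{4}$$
*and then applying the mechanisms of $U_\tau\setminus W_\tau$.*

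**Proof:** Drop the subscripts. The only decisions among the ancestors of $S\cup Z$ are those in $Z$. The joint probability of these ancestors is therefore the product of the conditional probabilities of their random nodes and a function of $Z$.

The factors of tail nodes involve only $U\cup C$. No other factor involves $U$. Indeed, any other random ancestor is some $y\in Z\setminus Y$ or lies in $A(y)$ for such a $y$. If it had a parent in $U$, then $A(y)$ would meet $U$, which forces $y\in Y$.

So $P(U\mid Z)$ is proportional to the product of the tail factors. No node of $U\setminus W$ is a parent of a node of $W\cup Y$, and the stated form follows. $\square$

Sampling from (4) is one inference query. No query is needed when $Y_\tau=\emptyset$. For contexts where (4) vanishes identically, we use any fixed distribution.

### 4.2 The decomposition

Define functions $V_\tau$ of $S_\tau$ and $Q_\tau$ of $C_\tau$ by
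$$V_v=f_v,\qquad Q_\tau=\mathbb E[V_\tau\mid C_\tau],\qquad V_{d_i}=\max_{d_i}\sum_{p(\tau)=i}Q_\tau .$$
The expectation uses the distribution in Lemma 1. All these functions lie in $[0,n]$. For a root, $Q_\tau$ is a number.

**Proposition 1** *For every policy $\Delta$,*
$$E_\Delta[\mathcal N]=\sum_{p(\tau)=0}Q_\tau-\sum_{i=1}^k\mathbb E_\Delta\Big[V_{d_i}-\sum_{p(\tau)=i}Q_\tau\Big].\tag{5}$$
*Consequently $E[\mathcal N]=\sum_{p(\tau)=0}Q_\tau$.*

**Proof:** Lemma 1 gives $\mathbb E_\Delta V_\tau=\mathbb E_\Delta Q_\tau$. Summing over all terms gives (5). Each bracket is nonnegative, and all vanish if every $d_i$ attains the maximum defining $V_{d_i}$. $\square$

### 4.3 Blocks

A decision $d$ is *silent* if it is not a root and $S_d\subseteq Z_{p(d)}$. Its tail is then empty, so $C_d=S_d$ and $Q_d=V_d$. The other decisions are *heads*.

The *block* of a head $b$ consists of $b$ and the decisions reached from it by repeatedly passing to silent subterms. An *exit* of a block $B$ is a subterm of a member of $B$ that is not itself in $B$. Exits are value nodes or heads.

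**Lemma 2** *Let $B$ be the block of $b$.*

1. *Every exit has $C_\tau\subseteq S_b\cup B$, and*
$$V_b=\max_B\sum_{\tau\text{ exit of }B}Q_\tau.\tag{6}$$
2. *If $\tau$ is an exit and $d\in C_\tau\cap B$, some path from $d$ to $S_\tau$ meets $Z_{p(\tau)}$ only in $d$.*
3. *If $|B|>1$, every $d\in B$ lies in the context of an exit.*

**Proof:** By (3) and induction along silent subterms, $C_\tau$ lies in the union of $S_b$ and the decisions on the chain from $b$ to $d_{p(\tau)}$. So a decision of $B$ occurs only in the contexts of exits below it. The nested maximizations can therefore be moved to the front, which gives item 1.

For item 2, the nodes of $Y_\tau$ are random, so by item 1 they lie in $S_b\subseteq\pi_b$. By (1), $d$ is not an ancestor of any of them. Hence $d$ is in $S_\tau$ or is a parent of a node of $A_0$.

For item 3, every member of $B$ has a subterm, because the head does and silent decisions have nonempty scopes. By (1), $d$ lies in the context of each of its subterms. If such a subterm is silent, (3) puts $d$ in the context of one of that term's subterms. Continue until an exit is reached. $\square$

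### 4.4 The parameters

Let $H_B$ be the graph on $B$ in which $C_\tau\cap B$ is a clique for each exit $\tau$. The *rank* of a set $S$ is the least size of a set of nodes that meets every path from a decision to $S$. By Menger's theorem, it equals the largest number of node-disjoint such paths.

The **control width** is
$$w(G)=\max_{b}\ \big(\operatorname{rank}(S_b)+\operatorname{tw}(H_B)+1\big),$$
where $b$ ranges over the heads and $B$ is the block of $b$.

A decision $d$ is *probing* if $Y_d$ contains a controlled node. Such a decision is a head and is not a root. The **probing depth** $s(G)$ is the largest number of probing decisions on a chain. Let $h(G)$ be one plus the largest number of heads on a chain.

Each head on a chain observes a random node that the previous head does not. So with $T$ stages we have $s\le T-1$ and $h\le T+1$.

Moreover, $s=0$ if every observed controlled random node has its parents observed no later than itself, since then $A(y)=\emptyset$ for controlled $y$. This includes the *fully observed* diagrams, in which every observed random node has that property. It also allows an arbitrary hidden network of uncontrolled nodes.

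## 5 Evaluating influence diagrams

### 5.1 An algorithm

The algorithm tabulates $V_\tau$ only on configurations that are reachable under the random choices already made. Different configurations share those choices, so that they can merge. A multilevel estimator (Heinrich 2001, Giles 2008) prevents the powers of $1/\varepsilon$ from multiplying across stages. All lists are kept free of repetitions.

**Procedure DRAW$(\tau,L)$**, where $L$ lists configurations of $C_\tau$.

1. Group the members of $L$ by their values on the context nodes that occur in (4). Draw one sample of $W_\tau$ for each group.
2. Draw one seed for each node of $U_\tau\setminus W_\tau$, and use it for all members of $L$.
3. Return the resulting map $\Phi$ from $L$ to configurations of $S_\tau$.

By Lemma 1, $\mathbb E\,V_\tau(\Phi(c))=Q_\tau(c)$ for each $c\in L$.

**Procedure VAL$(\tau,L,\ell)$** estimates $V_\tau$ on a list $L$ of configurations of $S_\tau$.

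1. If $\ell=-1$, return $0$. Otherwise, if $\tau$ is a value node, return $f_\tau$.
2. Otherwise $\tau$ is the head of a block $B$. For each exit $\sigma$, form the list $L_\sigma$ of configurations of $C_\sigma$ that combine a member of $L$ with arbitrary values of $C_\sigma\cap B$. Call EST$(\sigma,L_\sigma,\ell)$.
3. For each member of $L$, compute (6) by variable elimination, with these estimates in place of the $Q_\sigma$.

**Procedure EST$(\tau,L,\ell)$** estimates $Q_\tau$ on a list $L$ of configurations of $C_\tau$.

1. For $j=0,\dots,\ell$, average $4^{\ell-j}$ independent copies of
$$D_j=\big[\mathrm{VAL}(\tau,\Phi(L),j)-\mathrm{VAL}(\tau,\Phi(L),j-1)\big]\circ\Phi .$$
Each copy uses a fresh $\Phi=\mathrm{DRAW}(\tau,L)$.
2. Return the sum of the averages.

**Procedure EVALUATE$(\mathcal N,\ell^*)$** adds the results of EST at level $\ell^*$ over all roots. Each initial list holds only the empty configuration.

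### 5.2 The lengths of the lists

**Lemma 3** *In every call VAL$(b,L,\ell)$ at a head $b$ with block $B$,*
$$|L|\,M^{\operatorname{tw}(H_B)+1}\le M^{(s+1)w}.$$

**Proof:** Consider the nested calls leading to this one, with their random choices fixed. Let $b_0$ be the last head among them, possibly $b$, that is probing or is the root. Let $L_0$ be its list.

Each member of $L$ is produced by a *run*. A run starts from a member of $L_0$ and alternately chooses decision values and applies a map $\Phi$. These maps belong to heads that are not probing. We claim that runs with a fixed start produce at most $M^{\operatorname{rank}(S_b)}$ configurations.

First, at each point all these runs agree on the uncontrolled nodes. At a head that is not probing, all nodes in (4) are uncontrolled. By induction the runs fall into one group and share their sample of $W$. The other uncontrolled nodes have uncontrolled parents and shared seeds.

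Second, a controlled node receives a value at most once in a run. This is clear for decisions and for nodes of the starting configuration, since they lie outside every later set $U$. Suppose a controlled random node $x$ is drawn at $\tau$ and again at a later head $\tau'$. Since $W_\tau$ is uncontrolled, $x$ has a path to $S_\tau\subseteq Z_{p(\tau')}$. Let $y$ be the first node of this path in $Z_{p(\tau')}$. In the construction for $\tau'$, we have $x\in A(y)\cap U_{\tau'}$, so $y\in Y_{\tau'}$. But $y$ is controlled and $\tau'$ is not probing, a contradiction.

Now let $K$ be a smallest set meeting all paths from decisions to $S_b$. Take two runs that agree on those controlled nodes of $K$ that receive values. We show, in topological order, that they agree on every valued node $x$ such that $K$ meets all paths from decisions to $x$.

This holds if $x$ is uncontrolled, belongs to the starting configuration, or lies in $K$. Otherwise $x$ is a random node computed from a shared seed and its parents. Since $x\notin K$, the set $K$ meets all paths from decisions to those parents, and induction applies. The two runs thus agree on $S_b$, which proves the claim.

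It follows that $|L|M^{\operatorname{tw}(H_B)+1}\le|L_0|M^w$. If $b_0$ is the root, then $|L_0|=1$. Otherwise let $B'$ and $L'$ be the block and list preceding $b_0$. Since $C_{b_0}\cap B'$ is a clique,
$$|L_0|\le|L'|M^{\operatorname{tw}(H_{B'})+1}.$$
Induction on the number of probing heads completes the proof. $\square$

### 5.3 The upper bound

**Theorem 1** *Given optimal tree decompositions of the graphs $H_B$, a diagram with skeleton $G$ can be $\varepsilon$-evaluated in*
$$M^{(s+1)w}\,\varepsilon^{-2}\,\big(n\log(M/\varepsilon)\big)^{O(h)}$$
*steps. Within the same bound one can execute a randomized policy with expected value at least $E[\mathcal N]-\varepsilon$.*

**Proof:** Put $\kappa=2e\ln(3M^n)$ and $\lambda=7n\sqrt{\kappa(\ell^*+1)}$. Let $\eta(\tau)$ be the largest number of heads on a chain starting at $\tau$. We prove by induction on $\eta$ that, for every list and for $-1\le\ell\le\ell^*$,
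$$\|\mathrm{VAL}(\tau,L,\ell)-V_\tau\|\le n\lambda^{\eta(\tau)}2^{-\ell}.\tag{7}$$
This is immediate for value nodes and for $\ell=-1$.

Suppose (7) holds for $\tau$, and put $a=n\lambda^{\eta(\tau)}$. The expectations of the $D_j$ telescope, so the bias of EST$(\tau,L,\ell)$ is at most $a2^{-\ell}$ in every coordinate. Both calls in $D_j$ estimate the same vector, so $\|D_j\|\le3a2^{-j}$ and $\|D_j-\mathbb ED_j\|\le6a2^{-j}$. Lists have at most $M^n$ members. By (2),
$$\|\mathrm{EST}-\mathbb E\,\mathrm{EST}\|^2\le\kappa\sum_{j=0}^{\ell}4^{j-\ell}\cdot36a^24^{-j}=36\kappa(\ell+1)a^24^{-\ell}.$$
Hence $\|\mathrm{EST}-Q_\tau\|\le a\lambda2^{-\ell}/n$. A block has at most $n$ exits, and maximization does not increase a uniform error. This proves (7).

In the same way, EVALUATE has root mean square error at most $n\lambda^h2^{-\ell^*}$. Choose the least $\ell^*$ that makes this at most $\varepsilon/2$. The error then exceeds $\varepsilon$ with probability at most $1/4$, and
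$$4^{\ell^*}\le\varepsilon^{-2}\big(n\log(M/\varepsilon)\big)^{O(h)}.$$

Let $t_\eta(\ell)$ bound the number of VAL calls made under one EST call at level $\ell$ on a term with $\eta(\tau)\le\eta$, and put $t_{-1}=0$. Then
$$t_\eta(\ell)\le\sum_{j\le\ell}2\cdot4^{\ell-j}\big(1+n\,t_{\eta-1}(j)\big),$$
so $t_\eta(\ell)\le4^\ell(4n(\ell^*+1))^{\eta+1}$. By Lemma 3, the drawing, sorting and elimination for each call take $M^{(s+1)w}(n\log M)^{O(1)}$ steps. This gives the stated bound.

To choose $d_i$, treat it as the head of the part of its block below it, and start from the single observed configuration of $S_{d_i}$. The proof of Lemma 3 applies with $d_i$ in place of the root. Eliminating $d_i$ last gives estimates of $\sum_{p(\tau)=i}Q_\tau$ for all its values. Compute them with error at most $\varepsilon/(2k)$ in the norm $\|\cdot\|$, and choose a maximizer. Each bracket in (5) then has expectation at most $\varepsilon/k$. Equation (5) extends to randomized policies by averaging. $\square$

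Exact inference is not needed. Suppose that independent calls to the sampler are each within total variation distance $\zeta$ of (4). The proof applies unchanged to the recursion defined by the perturbed distributions. Each term changes the value of that recursion by at most $n\zeta$, so the estimate has an additional error of at most $n^2\zeta$.

## 6 The lower bound

Fix a skeleton $G$. Throughout this section $m$ is the number of edges of a graph to be colored, and constants in $O(\cdot)$ may depend on $G$.

### 6.1 Test systems

In a *test system* on $G$, each random or decision node holds a nonempty bit string, divided into registers. Mechanisms are circuits of size $m^{O(1)}$, and seeds have $O(\log m)$ bits. A node *draws* from a set by mapping fresh seed bits onto that set. Only the possible outcomes will matter.

Terms may carry *tests*, which are predicates on their scopes computed by circuits of size $m^{O(1)}$. A test at a decision must be *shallow*, that is, given by a decision tree that reads $O(\log m)$ bits. The system is *winnable* if some policy passes all tests for all seeds.

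A test at a value node is an ordinary value function. A test at a decision is not part of any influence diagram, and the next lemma removes it by reversing one step of the decomposition. The difficulty is that a node of the scope may reach the value nodes only through the information it gives the decision maker.

### 6.2 Moving a test into the tails

**Lemma 4** *Suppose a decision $d$ with $S_d\ne\emptyset$ carries a shallow test $T$. In time $m^{O(1)}$, one can replace $T$ by shallow tests at the subterms of $d$ without changing whether the system is winnable. Each node gains $O(\log m)$ bits.*

**Proof:** All existing registers keep their mechanisms. A *literal* about $x\in S_d$ names a position in the old string of $x$ and asserts a bit for that position. A *token* for $x$ is such a literal together with one extra bit. A token is *false* if its literal is false. Tokens have $O(\log m)$ bits.

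*Construction.* Write $d=d_i$ and $Z=Z_i$. Assign each $x\in S_d$ to a subterm $\tau$ with $x\in C_\tau$. If $x\in S_\tau$, add nothing for $x$.

Otherwise we introduce tokens $\theta_0,\dots,\theta_t$ for $x$, random nodes $y_0,\dots,y_{t-1}\in Z$, and a node $y_t\in S_\tau\setminus Z$. The token $\theta_0$ is drawn from the false tokens, by a node whose mechanism has access to $x$. By the definition of $C_\tau$, one of three cases applies.

- **(a)** $x$ is a parent of some $u\in A_0$. Put $t=0$. Draw $\theta_0$ at $u$ and copy it, along a path outside $Z$, to a node $y_0\in S_\tau$.
- **(b)** $x$ is a parent of some $u\in A(y_0)$ with $y_0\in Y_\tau$. Draw $\theta_0$ at $u$ and copy it, along a path outside $Z$, to a parent of $y_0$.
- **(c)** $x$ equals some $y_0\in Y_\tau$ or is a parent of it. Draw $\theta_0$ inside the mechanism of $y_0$, without storing it.

In cases (b) and (c), take a sequence $y_0,\dots,y_{t-1}$ that shows $y_0\in Y_\tau$. Choose $u_j\in A(y_{j-1})\cap A(y_j)$ for $1\le j<t$, and $u_t\in A(y_{t-1})\cap A_0$. Let $u_j$ draw $\theta_j$ from all tokens for $x$. By copying along paths outside $Z$, make $\theta_j$ and $\theta_{j+1}$ available to the mechanism of $y_j$ for each $j<t$, and store $\theta_t$ at a node $y_t\in S_\tau\setminus Z$.

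For $j<t$, give $y_j$ a *signal* register. It is blank if $\theta_{j+1}=\theta_j$, and holds $\theta_{j+1}$ otherwise. Every copy uses its own register, so overlapping paths do not interfere.

Give $d$ a new register, its *announcement*. This names a leaf of $T$ and gives a guess at $\theta_t$ for each $x$ that has tokens. Copy the announcement along a path to the scope of each subterm.

The new test at a subterm $\tau$ requires the leaf to be accepting. For each $x$ assigned to $\tau$, it also requires the following.

- If $x\in S_\tau$, every literal about $x$ on the branch to the leaf is true.
- If $x\notin S_\tau$ and the literal of $\theta_t$ lies on that branch, then the guess equals $\theta_t$.

These tests are shallow. They are conjoined with any tests already present. The only new registers in $\pi_d$ are the signals.

*A winning old policy gives a winning new one.* Follow the old policy on the old registers, and announce the leaf that $T$ actually reaches. If some signal for $x$ is not blank, the last such signal equals $\theta_t$, and we use it as the guess. If all are blank, then $\theta_t=\theta_0$ is false, so its literal is not on the announced branch. All tests pass.

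*A winning new policy $\Delta'$ gives a winning old one.* Fix the old seeds. Run the decisions before $d$ according to $\Delta'$ with all signals blank. By (1), this determines the old strings on $\pi_d$.

Now choose any false token $\theta^x$ for each $x$ that has tokens. Some choice of the new seeds makes all tokens for $x$ equal to $\theta^x$. With these seeds, the values just computed and the blank signals satisfy all mechanisms and decision rules. By acyclicity they are the actual values. Call such a run *quiet*. All quiet runs with the same old seeds agree on $\pi_d$, and hence on the announcement.

Define an old policy $\Delta$ that imitates one quiet run. Decisions before $d$ supply blank signals to $\Delta'$. The decision $d$ and all later ones know $S_d$. They take the first false token for each $x$, compute the new registers they would observe, and apply $\Delta'$. Since $\Delta'$ wins, $\Delta$ passes all old tests other than $T$.

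The announced leaf is accepting. Suppose its branch contains a false literal about some $x$, assigned to $\tau$. If $x\in S_\tau$, the test at $\tau$ fails. Otherwise let $\theta^x$ be this literal, with its extra bit chosen so that $\theta^x$ differs from the guess. The test at $\tau$ fails in the corresponding quiet run. Both cases contradict the choice of $\Delta'$. So all literals on the branch are true, and $\Delta$ passes $T$. $\square$

### 6.3 Encoding colorings

Let $\Gamma$ be a graph with $m$ edges and no isolated vertex. A color takes two bits, with the fourth code read as the third color. In both constructions below, each node starts with one unused bit, which is constant at random nodes.

**Lemma 5** *Suppose a head $b$ has $\operatorname{rank}(S_b)=r\ge1$. In time $m^{O(1)}$ one can build a test system that is winnable exactly when $\Gamma$ is 3-colorable. It has $4m/r+O(\log m)$ bits per node and no test at a root.*

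**Proof:** Take $r$ disjoint paths from decisions to $S_b$. Divide the vertices of $\Gamma$ into $r$ groups of size at most $\lceil2m/r\rceil$. The decision at the start of each path colors one group, and its choice is copied along the path.

Since $b$ is neither a root nor silent, there is a random node $c\in S_b\setminus Z_{p(b)}$. Let $c$ draw an edge of $\Gamma$. The test at $b$ reads this edge and accepts if its ends have different colors. This test is shallow.

The coloring is chosen by decisions in $Z_{p(b)}$, which observe nothing that depends on the edge. It passes for all seeds exactly when it is proper. $\square$

**Lemma 6** *Suppose a block $B$ has $\operatorname{tw}(H_B)=t\ge2$. For sufficiently large $m$, the conclusion of Lemma 5 holds with $2\lceil cm\log t/t\rceil+O(\log m)$ bits per node.*

**Proof:** Represent $\Gamma$ as a minor of $H_B^{(q)}$ by Marx's theorem. Each decision of $B$ colors its $q$ vertices of $H_B^{(q)}$, which we call its *slots*. Require adjacent slots in one branch set to have equal colors. Require adjacent slots in the branch sets of adjacent vertices of $\Gamma$ to have different colors. These constraints are satisfiable exactly when $\Gamma$ is 3-colorable. By Lemma 2(3) and the definition of $H_B$, the decisions involved in any one constraint lie in the context of a common exit.

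Consider an exit $\tau$, and put $Z=Z_{p(\tau)}$. If $S_\tau\subseteq Z$, then $\tau$ is a value node and $C_\tau=S_\tau$. Let it test all constraints within $C_\tau\cap B$ directly.

Otherwise choose $u\in S_\tau\setminus Z$, and select two slots of each $d\in C_\tau\cap B$ as follows.

- If $d\in S_\tau$, let $u$ draw the slots.
- If $d\notin S_\tau$, take the path given by Lemma 2(2). Its second node draws the slots, and the slots and their colors are copied along the path.

The test at $\tau$ reads the selected slots and colors, and checks the constraints among them. It is shallow.

A coloring that satisfies all constraints wins. Conversely, take any policy and consider the slot colors it produces when all seeds are zero. Suppose they violate a constraint within $C_\tau\cap B$. If $\tau$ tests directly, the policy loses. Otherwise change only the seed bits introduced for $\tau$, so that the two offending slots are selected. The registers that use these bits lie outside $Z$, so the decisions in $Z$ do not change. The test at $\tau$ fails. $\square$

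### 6.4 The lower bound and the dichotomy

**Theorem 2** *Assume rETH. There is a constant $\alpha>0$ such that, for every skeleton $G$ with $w=w(G)\ge5$, no randomized algorithm $\varepsilon$-evaluates all diagrams on $G$ given by circuits in time*
$$M^{\alpha w/\log w}\,(|\mathcal N|/\varepsilon)^{O(1)}.$$
*This holds even if inference queries take unit time, and even if the algorithm and the degree of the polynomial depend on $G$.*

**Proof:** Some head has $\operatorname{rank}(S_b)\ge(w-1)/2$ or $\operatorname{tw}(H_B)\ge(w-1)/2$. Given $\Gamma$, apply Lemma 5 or Lemma 6 accordingly.

Then consider $d_1,\dots,d_k$ in turn, and apply Lemma 4 to each one that carries a test. Such a decision is not a root, so its scope is nonempty. Afterwards all tests are at value nodes. Use them as zero-one value functions, and give any untested value node the constant $1$.

The result is a diagram $\mathcal N$ on $G$ with
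$$|\mathcal N|=m^{O(1)},\qquad M\le2^{\gamma m\log w/w}\,m^{O(1)},$$
where $\gamma$ is an absolute constant. Its seeds have $\rho=O(\log m)$ bits in total.

If $\Gamma$ is 3-colorable, $E[\mathcal N]$ equals the number of value nodes. Otherwise every policy fails a test for some seeds, so $E[\mathcal N]$ is smaller by at least $2^{-\rho}$. Thus $\varepsilon=2^{-\rho}/3$ separates the two cases, and $1/\varepsilon=m^{O(1)}$. Every inference query can be answered in time $m^{O(1)}$ by enumerating the seeds.

Take $\alpha=\delta/(2\gamma)$, with $\delta$ as in Section 3. An algorithm with the stated running time would decide 3-colorability in time $2^{\delta m/2}m^{O(1)}$, contrary to rETH. $\square$

Say that approximate evaluation on a class $\mathcal G$ of skeletons *reduces to inference* if, for some function $f$, a randomized algorithm $\varepsilon$-evaluates its diagrams in time $f(G)(M|\mathcal N|/\varepsilon)^C$. Here $C$ does not depend on $G$, and queries take unit time.

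**Corollary 1 (The Dichotomy)** *Assume rETH, and let $\mathcal G$ have bounded probing depth. For diagrams given by circuits, approximate evaluation on $\mathcal G$ reduces to inference if and only if $\mathcal G$ has bounded control width. The same holds for tables if random and value nodes have boundedly many parents.*

*When the control width and the number of stages are both bounded, the factor $f(G)$ can be omitted.*

**Proof:** Suppose $w$ is bounded. Theorem 1 gives the reduction, since $(\log x)^j\le j^{O(j)}x$ for $x\ge2$ and $j\ge2$. Tree decompositions of bounded width can be found in linear time (Bodlaender 1996). If the number of stages is bounded, so is $h$, and the time is polynomial.

Suppose $w$ is unbounded. A skeleton with $\alpha w/\log w>C$ contradicts Theorem 2. If random and value nodes have at most $j$ parents, the diagrams in the proof of that theorem can be written as tables in time $M^{j+1}m^{O(1)}$. Assuming $C\ge1$, it then suffices to take $\alpha w/\log w>C(j+2)$. $\square$

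On fully observed diagrams the algorithm makes no inference queries. For them, the corollary classifies ordinary randomized approximation.

## 7 Examples

### 7.1 Many decisions and many relevant observations

A stock $x_i$ depends on $x_{i-1}$ and on an order $d_i$. Market indicators $c_1,\dots,c_k$ belong to an arbitrary Bayesian network of uncontrolled nodes, whose other nodes are hidden. Before choosing $d_i$, the decision maker has seen $c_1,\dots,c_i$ and the earlier stocks. There is a value node with parents $x_i,c_j$ for every $j\le i$.

For $i\ge2$,
$$S_{d_i}=\{x_{i-1},c_1,\dots,c_i\}.$$
A table over the last decision and its relevant parents has $M^{k+2}$ entries. A search tree has $M^k$ decision sequences.

However, each block is a single decision, and $x_{i-1}$ meets all paths from decisions to $S_{d_i}$. So $w=2$ and $s=0$. For each fixed $k$, Theorem 1 gives $M^2\varepsilon^{-2}$ steps, up to polylogarithmic factors.

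### 7.2 One observation can raise the width

Take decisions $d_1,\dots,d_r,e$ and value nodes with parents $\{d_i,e\}$. The decisions form one block whose graph is a star, so $w=2$.

Now add a random node $c$, observed just before $e$, and a value node with parents $\{c,e\}$. Then $e$ is a head whose scope has rank $r$, and $w=r+1$. Uncontrolled observations never add to a rank, but they determine where the blocks end.

### 7.3 Dependence on the number of stages

With unboundedly many stages, the factor $f(G)$ cannot in general be omitted.

**Proposition 2** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm $\frac13$-evaluates all fully observed diagrams with $w\le2$, even when they are given by tables.*

**Proof:** We express the sum-check protocol of Lund et al. (1992) as a diagram. Take a CNF formula in $k$ variables, each occurring at most three times. Deciding whether it has an odd number of solutions is NP-hard under randomized reductions. This follows from Valiant and Vazirani (1986), since replacing a variable by a cycle of equivalent copies preserves the number of solutions.

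Let $\mathbb F$ be a field of characteristic two with $30k\le|\mathbb F|<60k$. Let $P$ be the usual arithmetization of the formula. It has degree at most three in each variable.

Decision $d_i$ chooses a polynomial over $\mathbb F$ of degree at most three. A uniform $c_i\in\mathbb F$ and a state $x_i$ are then observed. Put $x_0=1$. Let $x_i=d_i(c_i)$ if $d_i(0)+d_i(1)=x_{i-1}$, and let $x_i$ be a permanent failure symbol otherwise. Deterministic nodes with at most two parents compute $P(c_1,\dots,c_k)$. The utility is $1$ if this equals $x_k$, and $0$ otherwise.

If the number of solutions is odd, the true partial-sum polynomials always win. If it is even, $x_0$ is a false partial sum. Each round turns a false partial sum into a true one with probability at most $3/|\mathbb F|$, so the optimal expected value is at most $1/10$.

The tables have polynomial size. Every block is a single decision, and $S_{d_i}\subseteq\{x_{i-1},c_1,\dots,c_{i-1}\}$ has rank at most one. $\square$

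## 8 Comparisons with existing methods

**Exact decompositions.** Strong junction trees (Jensen et al. 1994) and Zhang's tails tabulate over random and decision nodes alike. So do multi-operator cluster DAGs (Pralet et al. 2006) and submodel trees (Lee et al. 2021). Our forest and the merging of consecutive maximizations follow this line of work. The factorization in Lemma 1 is of the kind given by Tian and Pearl (2002). The new ingredient is that a scope is charged by its rank instead of its size.

**Approximation.** Charnes and Shenoy (2004) use sampling to compute decision functions over the relevant parents. Mauá et al. (2012) give an approximation scheme for limited memory diagrams of bounded treewidth and bounded cardinalities.

Sparse sampling (Kearns et al. 2002) does not depend on the number of states, but it branches over all actions at every decision. Nested multilevel methods (Beck et al. 2023, Syed and Wang 2023) improve the dependence on $\varepsilon$, and EST is an estimator of their type. Sharing seeds among alternatives is the method of common random numbers, used in planning by Ng and Jordan (2000). Sampling an uncontrolled process while optimizing over a small control state is familiar from option pricing (Broadie and Glasserman 1997). Theorem 1 applies these ideas to whole tables, and Lemma 3 shows that graph cuts bound the sizes of those tables.

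**Lower bounds.** Under complexity assumptions, treewidth is known to be necessary for constraint satisfaction (Grohe 2007, Marx 2010) and for exact inference (Kwisthout et al. 2010). Chen and Dalmau (2012) proved an analogue for quantified conjunctive formulas. Our use of Marx's embedding for a single fixed graph follows Cohen-Addad et al. (2021).

Van Merwijk et al. (2022) build gadgets along active paths to show that a relevant observation can have positive value. Lemma 4 is in that spirit. It enforces an arbitrary shallow predicate on all relevant parents together, and it adds only logarithmically many bits. This economy keeps inference easy and lets the hardness survive additive approximation.

## 9 Conclusions

We have bounded the cost of approximate evaluation that remains after probabilistic inference has been separated out. Under rETH, for diagrams given by circuits on a graph with $w\ge5$, the best exponent of $M$ lies between $\alpha w/\log w$ and $(s+1)w$. For classes of bounded probing depth, control width therefore decides whether approximate evaluation reduces to inference.

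Two gaps remain. The factor $\log w$ is inherited from the embedding theorem. We also do not know whether the dependence on probing depth is necessary, so classes with bounded control width and unbounded probing depth are left open.
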